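# The limiting error rate of a generalized 2-means in growing, sublinear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized 2-means is fitted to $n$ unlabelled observations from a balanced mixture of two spherical distributions (normal, or scale mixtures of normals). The separation is bounded and the dimension satisfies $\log n\le p=o(n)$. Under growth and moment conditions and a univariate uniqueness condition, the excess error rate of the global minimizer is obtained to first order in closed form. It is governed by a signal-to-noise ratio $\lambda$: the squared cosine between the fitted and the true axis tends to $0$ if $\lambda\le1$ and to $\sqrt{1-\lambda^{-4}}-\lambda^{-2}\arccos\lambda^{-2}$ if $\lambda>1$. For normal mixtures, the ordinary 2-means satisfies all the conditions, and it keeps a positive share of the Bayes rule's advantage over guessing exactly when some unsupervised rule can. For Student mixtures with more than two degrees of freedom, the thresholds of the 2-means and the 2-medoids, where the formula applies, are strictly larger than the optimal one. Bounded truncations of the penalty $-1/r$ come arbitrarily close to it.

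*Keywords:* Classification efficiency, Cluster analysis, Error rate, High dimension, k-means, Phase transition, Robustness.

## 1. Introduction

When data come from a mixture, a clustering can be judged by the error rate of the rule that it induces. Ruwet and Haesbroeck (2013) studied the 2-means in this way, together with its generalization in which the squared distance is replaced by another penalty. Building on Pollard (1981, 1982) and García-Escudero and Gordaliza (1999), they expressed the loss due to estimation through a second order influence function. This calculation keeps the dimension fixed and presupposes that the fitted rule is close to the Bayes rule. It does not say how many observations are needed before the 2-means finds the groups at all.

In growing dimension, sharp results exist for other procedures. For two normal components with means $\pm me_1$ and identity covariance, the first principal component becomes correlated with $e_1$ when $nm^4/p$ exceeds one (see Feldman, 2023, for $p=o(n)$). When $p$ is proportional to $n$, no method succeeds below that value (Lesieur et al., 2016; Banks et al., 2018). Overlapping clusters were also studied by non-rigorous replica calculations (e.g. Barkai and Sompolinsky, 1994).

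For the $k$-means itself, the available guarantees require a separation exceeding the critical order by an unspecified constant or by a diverging factor. See Even et al. (2024) for the global minimizer, and Lu and Zhou (2016) and Ndaoud (2022) for iterative versions. Serov et al. (2026) study the population solution at small separation. We know of no earlier proof of the threshold of the 2-means, or of its error rate near that threshold.

This paper determines both when $\log n\le p=o(n)$, for the normal scale mixtures and penalties described in Section 2. Near the threshold, the empirical criterion is not approximately quadratic. It is shown to behave like the energy of a spherical spin glass whose covariance has derivative $\arcsin q$. For this covariance, the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017) can be evaluated explicitly. Locating an estimator by applying that formula on each latitude of the sphere is an idea used for tensor PCA by Jagannath et al. (2020).

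Some notation is needed. The vector $e_1$ is $(1,0,\dots,0)^t$, and $u_1=\langle u,e_1\rangle$. The variable $N$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Sample and population means are written $P_n$ and $P$. Constants $C$ do not depend on $n$.

Section 2 describes the setting and Section 3 states the main theorem. Section 4 presents the random field on which it rests. Section 5 compares penalties with one another and with all unsupervised rules. Section 6 gives numerical values and Section 7 concludes. Proofs are in the Appendix.

## 2. The generalized 2-means procedure

The observations $X_1,\dots,X_n$ are independent copies of

**(O)** $\quad X=Yme_1+SZ.$

Here $Y=\pm1$ with equal probabilities, $Z\sim N_p(0,I_p)$, and $S>0$ has a fixed law with $\mathbb ES^{-4}<\infty$. These three variables are independent. Throughout,
$$n\to\infty,\qquad \log n\le p=o(n),\qquad 0<m=m_n\to m_\infty\in[0,\infty).$$
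The components are normal if $S=1$, and Student with $\nu$ degrees of freedom if $\nu S^{-2}\sim\chi^2_\nu$.

The generalized 2-means centers are any measurable global minimizer of
$$\sum_{i=1}^n\ \min_{j=1,2}\ \Omega\big(\|X_i-t_j\|/\sqrt p\big).\tag{1}$$
The penalties $\Omega(r)=r^2$ and $\Omega(r)=r$ give the 2-means and the 2-medoids. For these two, the factor $\sqrt p$ has no effect. The centers are written $\hat c\pm\hat d$, and $\hat u=\hat d/\|\hat d\|$.

The first assumption links the growth of the penalty to the tails of the data.

**(A)** $\Omega$ is $C^1$ on $[0,\infty)$ and $\Omega'>0$ on $(0,\infty)$. For some $a\in[0,2]$,
$$\Omega'(r)\le C(1+r)^{a-1},\qquad \mathbb ES^a<\infty,\qquad \frac pn\max_{i\le n}S_i^a\to0\ \text{ in probability}.$$
If $a=0$, then $\Omega$ is bounded.

The last two displayed conditions are automatic if $S$ is bounded or if $a=0$. For Student components and $a>0$, they hold when $\nu>a$ and $p=o(n^{1-a/\nu})$. An example with $a=0$ is
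$$\Omega_{r_0}(r)=-\frac1r\quad(r\ge r_0),\qquad \Omega_{r_0}(r)=\frac{r^2-3r_0^2}{2r_0^3}\quad(r\le r_0),\tag{2}$$
where $r_0>0$ is fixed.

Put $w(r)=\Omega'(r)/r$ and $H(x)=\mathbb E[w(S)|x+SN|]/\mathbb Ew(S)$. The second assumption is

**(U)** $\ H(m_\infty)H''(m_\infty)<1$, and $\ \frac14\big(H(m_\infty+b)+H(m_\infty-b)\big)^2<H(m_\infty)^2+b^2$ for all $b\ne0$.

This is Pollard's requirement of a unique, nondegenerate solution. It is imposed on the univariate 2-means problem for $Ym_\infty+SN$, with the law of $S$ reweighted by $w$. Symmetry alone does not guarantee it (see Flury, 1990).

**Proposition 1.** *Under (A), condition (U) holds in each of the following cases:*

*(i) the components are normal;*

*(ii) $m_\infty=0$ and $S$ takes its values in an interval $[s_0,3s_0]$;*

*(iii) $m_\infty=0$, the components are Student with $\nu>2$, and $v\mapsto w(v^{-1/2})$ is log-concave.*

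Case (iii) covers the 2-means, the 2-medoids and the penalties (2). For case (i), see also Yamamoto and Shinozaki (2000).

## 3. Error rate

A new observation is assigned to the nearer center. Let $\mathrm{ER}_n$ be the probability of misclassifying it, given the sample, under the better of the two matchings of clusters to groups. If $F$ is the distribution function of $SN$, the Bayes error rate is $\mathrm{ER}^{\mathrm{BR}}=F(-m)$.

Define
$$\lambda_n=\sqrt{\frac{\pi n}{2p}}\ \frac{m\,\mathbb E\big[w(S)\,(2\Phi(m/S)-1)\big]}{\sqrt{\mathbb E\,\Omega'(S)^2}},\tag{3}$$
and let $\rho(\lambda)\ge0$ be given by
$$\rho(\lambda)^2=\begin{cases}0,&\lambda\le1,\\[2pt] \sqrt{1-\lambda^{-4}}-\lambda^{-2}\arccos(\lambda^{-2}),&\lambda>1.\end{cases}\tag{4}$$

**Theorem 1.** *Assume (O), (A) and (U), with $\log n\le p=o(n)$. Then*
$$1-|\hat u_1|=\big(1-\rho(\lambda_n)\big)(1+o_P(1))$$
*and*
$$\mathrm{ER}_n-\mathrm{ER}^{\mathrm{BR}}=\Big(F\big(-m\rho(\lambda_n)\big)-F(-m)\Big)(1+o_P(1)).$$

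No condition is placed on $\lambda_n$. If $\lambda_n\to\lambda<\infty$, then $m\to0$, and performance is best measured by the *relative gain* over guessing:
$$\frac{1/2-\mathrm{ER}_n}{1/2-\mathrm{ER}^{\mathrm{BR}}}\ \longrightarrow\ \rho(\lambda)\quad\text{in probability}.\tag{5}$$
The limit is positive exactly when $\lambda>1$.

If $\lambda_n\to\infty$, then $1-\rho(\lambda_n)^2\sim\pi/(2\lambda_n^2)$, which is the value given by linearization. For example, under a normal mixture with fixed $m$,
$$\frac np\big(\mathrm{ER}_n-\mathrm{ER}^{\mathrm{BR}}\big)\to\frac{\varphi(m)}{2m(2\Phi(m)-1)^2}\quad\text{in probability}.$$
Extrapolating the linearization would place the threshold at $\lambda^2=\pi/2$ instead of $1$.

## 4. The random field behind the error rate

### 4.1. Reduction to the sphere

For unit vectors $u$, let
$$W_n(u)=\frac1{\sqrt{np}}\sum_{i=1}^n\omega_i\Big(\sqrt{\tfrac\pi2}\,|\langle u,Z_i\rangle|-1\Big),\qquad \omega_i=\frac{\Omega'(S_i)}{\sqrt{\mathbb E\,\Omega'(S)^2}}.$$

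**Proposition 2.** *Under the hypotheses of Theorem 1, $\|\hat c\|\to0$ and $\|\hat d\|\to H(m_\infty)$ in probability. If $m_\infty>0$, then $|\hat u_1|\to1$ in probability. If $m_\infty=0$, then $\hat u$ maximizes*
$$W_n(u)+\tfrac12\lambda_nu_1^2$$
*over the unit sphere, up to an error $o_P(1+\lambda_n)$.*

### 4.2. Maximum at a given latitude

The map $\gamma\mapsto\sin\gamma-\gamma\cos\gamma$ is an increasing bijection from $[0,\pi/2]$ onto $[0,1]$. Define
$$\Psi(x)=\gamma\sqrt{\cos\gamma}+\int_\gamma^{\pi/2}\sqrt{\cos t}\,dt\qquad\text{for }x=\sin\gamma-\gamma\cos\gamma.$$

**Proposition 3.** *Under (O) and (A), $\ \sup_{0\le x\le1}\big|\max_{u_1^2=x}W_n(u)-\Psi(x)\big|\to0$ in probability.*

Differentiation gives $\Psi'(x)=-1/(2\sqrt{\cos\gamma})$. Hence $\Psi(x)+\lambda x/2$ has a unique maximizer, determined by $\cos\gamma=\min(1,\lambda^{-2})$. This maximizer is $\rho(\lambda)^2$.

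## 5. Asymptotic classification efficiencies

### 5.1. A bound for all unsupervised rules

Put $\lambda_{*}^2=nm^4\,\mathbb ES^{-4}/p$.

**Proposition 4.** *In model (O), replace $e_1$ by an unknown direction, uniform on the sphere. If $\limsup\lambda_*\le1$, then the expected relative gain of any rule built from $X_1,\dots,X_n$ tends to zero. The rule may be nonlinear and may use $m$ and $S_1,\dots,S_n$.*

Criterion (1) is invariant under rotations, so Theorem 1 holds equally for a random direction. When $m\to0$, formula (3) gives $\lambda_n^2\sim\mathrm{eff}(\Omega)\,\lambda_*^2$, where
$$\mathrm{eff}(\Omega)=\frac{\big(\mathbb E[\Omega'(S)S^{-2}]\big)^2}{\mathbb E\,\Omega'(S)^2\ \ \mathbb ES^{-4}}.\tag{6}$$
For normal components, $\mathrm{eff}(\Omega)=1$. Together with (5) and Proposition 1, this proves the following.

**Corollary 1.** *Consider a balanced normal mixture with $\log n\le p=o(n)$ and $nm^4/p\to\lambda^2<\infty$. The relative gain of the ordinary 2-means tends in probability to $\rho(\lambda)$, which is positive if $\lambda>1$. If $\lambda\le1$, the expected relative gain of every unsupervised rule, averaged over the unknown direction, tends to zero.*

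### 5.2. Choice of the penalty

Suppose that $m\to0$ and that two penalties satisfy (A) and (U). By Theorem 1, they have equivalent excess error rates when their sample sizes are inversely proportional to (6). This holds both near the threshold and far above it.

The Cauchy–Schwarz inequality gives $\mathrm{eff}(\Omega)\le1$, with equality exactly when $\Omega'(S)$ is almost surely proportional to $S^{-2}$. Thus the same shape, $-1/r$, maximizes (6) for every law of $S$. It has to be truncated, since otherwise (1) is unbounded below. By dominated convergence, $\mathrm{eff}(\Omega_{r_0})\to1$ as $r_0\to0$, and $\mathrm{eff}(\Omega_{r_0})=1$ if $S\ge r_0$.

**Corollary 2.** *Let $\log n\le p=o(n)$ and let $\lambda_*$ tend to a finite limit larger than one. Suppose that the components are Student with $\nu>2$, or that $S\in[s_0,3s_0]$. Then, for all small enough $r_0$, the relative gain of the generalized 2-means with penalty (2) has a positive limit.*

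A related effect is known for weighted principal components, where the best weights decrease faster than the inverse variances (Hong et al., 2023).

### 5.3. Contamination

The penalties (2) are bounded, and this protects them against outliers.

**Proposition 5.** *If (A) holds with $a=0$, then Theorem 1 remains true when $o(\min(n/p,\sqrt n))$ arbitrary points, possibly depending on the sample, are added to the data.*

## 6. Numerical values

The tables evaluate the formulas above and involve no simulation. Table 1 compares the 2-means with the first principal component, whose limit $1-\lambda^{-2}$ is given by Feldman (2023). The two methods have the same threshold, but above it the 2-means is less accurate.

Table 1: Limiting squared cosine with the true axis under a normal mixture.

| $\lambda^2=\lim nm^4/p$ | 1 | 1.25 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|---|
| 2-means | 0 | .085 | .185 | .342 | .639 | .848 |
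| Linearization, $(1-\pi/(2\lambda^2))_+$ | 0 | 0 | 0 | .215 | .607 | .843 |
| Principal component | 0 | .200 | .333 | .500 | .750 | .900 |

Table 2 gives (6) for Student components. With $\nu=4$, the 2-means needs about 3.4 times as many observations as a penalty (2) with small $r_0$.

Table 2: Efficiencies under Student mixtures.

| Penalty | General $\nu$ | $\nu=3$ | $4$ | $6$ | $10$ |
|---|---|---|---|---|---|
| $r^2$ | $\dfrac{\Gamma(\frac{\nu+1}2)^2}{\Gamma(\frac\nu2-1)\,\Gamma(\frac\nu2+2)}$ | .170 | .295 | .460 | .634 |
| $r$ | $\nu/(\nu+2)$ | .600 | .667 | .750 | .833 |
| (2), as $r_0\to0$ | $1$ | 1 | 1 | 1 | 1 |

## 7. Conclusion

Under (O), (A) and (U), a single explicit curve describes the error rate of a generalized 2-means, from complete failure to the range where linearization is accurate. It shows that the ordinary 2-means has the optimal threshold for normal mixtures with $\log n\le p=o(n)$. It also identifies the most efficient shape of penalty when the separation vanishes.

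Three limitations remain. The proofs do not cover $p$ proportional to $n$. For Student components, (U) has been verified only when the separation vanishes. Finally, the results concern the global minimizer of (1), which Lloyd's algorithm may fail to find in high dimension (Lederman et al., 2026).

## Appendix

Multiply $\Omega$ by a constant so that $\mathbb Ew(S)=1$. Put $\varepsilon=\sqrt{p/n}$, $\sigma^2=\mathbb E\,\Omega'(S)^2$ and $\tau=H(m_\infty)$. The function $H$ is even, and $H''(x)=2\mathbb E[w(S)\varphi(x/S)/S]$ is positive, bounded and continuous. Moreover,
$$mH'(m)=\sqrt{2/\pi}\;\sigma\varepsilon\lambda_n\asymp m^2.\tag{7}$$
Standard inequalities for sub-Gaussian variables and Gaussian processes are used as in Vershynin (2018).

**Proof of Proposition 1.** Let $W=Ym_\infty+SN$, with the law of $S$ reweighted by $w$. Write $F_W$ and $f_W$ for its distribution function and density, and put $K(b)=\mathbb E[W1\{W>b\}]$. We first show that (U) holds if $K(b)/f_W(b)-b^2$ is strictly decreasing for $b>0$.

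Let $h=4K(0)^2F_W(1-F_W)-K^2$. Then $h'=2f_Wk$, where $k(0)=0$ and
$$k'(b)=f_W(b)\big(K(b)/f_W(b)-b^2-4K(0)^2\big).$$
So $k'$, and with it $k$ and $h'$, can change sign only once, from positive to negative. Since $h(0)=h(\infty)=0$, it follows that $k'(0)>0$ and that $h>0$ on $(0,\infty)$.

The first fact reads $4K(0)f_W(0)<1$, which is the first half of (U). For the second half, note that
$$\tfrac12\big(H(m_\infty+b)+H(m_\infty-b)\big)=\mathbb E|W-b|=2K(b)+b(2F_W(b)-1).$$
By the Cauchy–Schwarz inequality, the square of this quantity is at most $b^2+K^2/(F_W(1-F_W))$. Since $h>0$, this is less than $b^2+4K(0)^2=b^2+\tau^2$.

In case (i), direct calculation gives
$$\frac{K(b)}{f_W(b)}=1+m_\infty\int_0^{m_\infty}e^{(m_\infty^2-y^2)/2}\,\frac{\cosh(by)}{\cosh(bm_\infty)}\,dy,$$
which is non-increasing for $b>0$.

If $m_\infty=0$, let $V=S^{-2}$ and let $\mathbb E_b$ denote expectation given $W=b$. Then $K/f_W=\mathbb E_bV^{-1}$, and its derivative with respect to $b^2$ is $(\mathbb E_bV\,\mathbb E_bV^{-1}-1)/2$. It therefore suffices that $\mathbb E_bV\,\mathbb E_bV^{-1}<3$. In case (ii), Kantorovich's inequality bounds this product by $25/9$.

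In case (iii), the conditional density of $V$ is $v^{\alpha-1}\ell(v)$, with $\alpha=(\nu+1)/2$ and $\ell$ log-concave. For such $\ell$, the function $s\mapsto\Gamma(s)^{-1}\int_0^\infty v^{s-1}\ell(v)\,dv$ is log-concave on $(0,\infty)$ (Borell, 1973). The product is thus at most $\alpha/(\alpha-1)<3$. $\square$

**Three lemmas.** Define
$$g_t(x)=p\big[\Omega(\|x\|/\sqrt p)-\Omega(\|x-t\|/\sqrt p)\big],\qquad G_\theta=\max(g_{c+d},g_{c-d}),\qquad\theta=(c,d).$$
Minimizing (1) amounts to maximizing $P_nG_\theta$. We write $d=su$ with $s=\|d\|$, and $b=\langle u,c\rangle$. For a unit vector $h$, put
$$D_h=(1+S)^{a/2}\big(|\langle Z,h\rangle|+S^{-1}+\zeta\big),\qquad \zeta=(\sqrt p+\|Z\|)\,1\big\{\|Z\|\notin[\tfrac34\sqrt p,2\sqrt p]\big\}.$$
Since $\zeta\le7\big|\|Z\|-\sqrt p\big|$, the variable $\zeta$ has bounded sub-Gaussian norm. It vanishes with probability tending to one, so $\mathbb E\zeta^2\to0$.

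**Lemma 1.** *Let $0\le m\le K$ and $\|t\|\le K$. For every unit vector $h$ and every $\ell>0$,*
$$|\langle\nabla_tg_t(X),h\rangle|\le C_KD_h,\qquad g_{t+\ell h}(X)-g_t(X)\le C_KD_h^2\,1\{\langle X,h\rangle>\ell/2-K\}.$$

*Proof.* Put $r=\|X-t\|/\sqrt p$ and $U=\langle X-t,h\rangle/r$, so that $|U|\le\sqrt p$. Write $X-t=S(Z+z)$ with $\|z\|\le2K/S$.

If $\|z\|>\sqrt p/4$, then $|U|\le8K/S$. If $\|z\|\le\sqrt p/4$ and $\zeta=0$, then $|U|\le2|\langle Z,h\rangle|+4K/S$. We also have $1+r\le C(1+S)(1+\|Z\|/\sqrt p)$. Using $|U|\le\sqrt p$ when $\zeta\neq0$, we obtain in all cases
$$(1+r)^{a/2}|U|\le CD_h.$$
The first claim follows, because $\langle\nabla g_t,h\rangle=\Omega'(r)U$ and $a-1\le a/2$.

The difference in the second claim is positive only if $\langle X-t,h\rangle>\ell/2$. It is at most $p[\Omega(r)-\Omega(r\sqrt{1-y})]$, where $y=U^2/p$. This is at most $Cpy(1+r)^a$, by the bound on $\Omega'$ if $y\le1/2$, and by $\Omega(r)-\Omega(0)\le C(1+r)^a$ otherwise. $\square$

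Let $\Lambda(S)=(1+S)^{a/2}(1+S^{-1})$, so that $\mathbb E\Lambda^2<\infty$. Call a family of random variables *dominated* if, given $S$, their sub-Gaussian norms are at most $C\Lambda(S)$. The $D_h$ are dominated. Call a family *negligible* if it is dominated and tends to zero in probability, uniformly over the family. By uniform integrability, it then tends to zero uniformly in $L^2$.

We have $\nabla g_t(X)=w(\|X-t\|/\sqrt p)(X-t)$, and $\|X-t\|/\sqrt p\to S$ in probability, uniformly for bounded $t$. Let $\chi=\operatorname{sign}\langle d,X-c\rangle$. For bounded $\theta$ with $d\ne0$ and for unit $h$, Lemma 1 shows that
$$\nabla_dG_\theta=\chi\nabla_cG_\theta,\qquad\text{and}\qquad\big\langle\nabla_cG_\theta-w(S)(X-c-\chi d),\,h\big\rangle\ \text{ is negligible}.\tag{8}$$
This also holds with $m=0$.

**Lemma 2.** *Let $f_\theta$ be continuous in $\theta$ on a subset of $\mathbb R^{2p}$ of diameter at most $\delta$. If the quotients $V=(f_\theta-f_{\theta'})/\|\theta-\theta'\|$ are dominated, then*
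$$\mathbb E\sup_{\theta,\theta'}|(P_n-P)(f_\theta-f_{\theta'})|\le C\delta\varepsilon.$$
*If they are negligible, $C$ can be replaced by $o(1)$, uniformly in $\delta$. Both bounds persist if the supremum also runs over at most $e^{3p}$ families that satisfy the hypothesis uniformly.*

*Proof.* Symmetrize, and chain along nets of mesh $2^{-j}\delta$. At level $j\ge1$ there are at most $e^{Cjp}$ links, counting all families.

Condition on the $S_i$. The sub-Gaussian maximal inequality shows that the observations with $\Lambda(S_i)>L$ contribute at most $C\delta\varepsilon\,(\mathbb E[\Lambda^21\{\Lambda>L\}])^{1/2}$. Taking $L=0$ proves the first bound.

Let $v=\sup\|V\|_2$. By the Cauchy–Schwarz inequality, $\mathbb E[|V|^k1\{\Lambda\le L\}]\le v\,k!\,(CL)^{k-1}$ for $k\ge2$. By Bernstein's inequality, the remaining observations contribute at most $C\delta(\varepsilon\sqrt{vL}+L\varepsilon^2)$. Let $n\to\infty$ and then $L\to\infty$. $\square$

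The functions used below are locally Lipschitz in $\theta$, and their difference quotients are averages of directional derivatives along segments. It is therefore enough to check the hypotheses of Lemma 2 for these derivatives, on a convex set, at points with $d\ne0$.

Next, put $\Xi_d(y)=\mathbb EG_{(-y,d)}(SZ)$. This function is even in $y$, and $\Xi_{Od}(Oy)=\Xi_d(y)$ for orthogonal $O$. Translating each mixture component gives
$$PG_\theta=\tfrac12\big[\Xi_d(c+me_1)+\Xi_d(c-me_1)\big]+k_n,\tag{9}$$
where $k_n$ does not depend on $\theta$.

**Lemma 3.** *In operator norm, uniformly for bounded $y$ and bounded $d\ne0$,*
$$\nabla^2\Xi_d(y)=sH''(\langle u,y\rangle)\,uu^t-I_p+o(1).$$

*Proof.* The vector $\nabla_cG_{(-y,d)}(SZ)$ is a function of $y+SZ$, say $J(y+SZ)$, and $\nabla\Xi_d(y)=-\mathbb EJ(y+SZ)$. Differentiating the normal density gives
$$\langle h,\nabla^2\Xi_d(y)h'\rangle=-\mathbb E\big[\langle J(y+SZ),h\rangle\,\langle Z,h'\rangle/S\big].$$
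By (8) and the Cauchy–Schwarz inequality, $J$ may be replaced by $w(S)\big(y+SZ-d\operatorname{sign}\langle u,y+SZ\rangle\big)$, at a cost $o(1)$ uniform in unit $h,h'$. The right side then equals $-\langle h,h'\rangle+sH''(\langle u,y\rangle)\langle u,h\rangle\langle u,h'\rangle$. $\square$

**Proof of Proposition 2.**

*Step 1: bounded centers.* Put $A(\mu,b)=\frac12(H(b+\mu)+H(b-\mu))$. Since $G_0=0$, relation (8) and Lemma 2 give, uniformly on bounded sets,
$$P_nG_\theta=M(\theta)+o_P(1),\qquad M(\theta)=sA(mu_1,b)-\tfrac12(\|c\|^2+s^2).$$
In particular, $P_ng_t\le o_P(1)$ uniformly for bounded $t$, and $P_nG_{(0,\tau e_1)}\to\tau^2/2$.

*Step 2: distant centers.* We claim that $\sup_hP_n[D_h^21\{\langle X,h\rangle>R\}]$ tends to zero in probability as $n\to\infty$ and then $R\to\infty$. The part involving $\zeta^2$ has mean tending to zero.

Consider the observations with $S_i\notin[1/L,L]$, and let $z_i=(1+S_i)^a1\{S_i\notin[1/L,L]\}$. Given the $S_i$, Chevet's inequality gives
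$$\mathbb E\sup_h\Big(\sum z_i\langle Z_i,h\rangle^2\Big)^{1/2}\le C\Big(\sum z_i\Big)^{1/2}+C\big(p\max z_i\big)^{1/2}.$$
Also $\mathbb E[z_1(1+S_1^{-2})]\to0$ as $L\to\infty$. By (A), these observations contribute arbitrarily little once $L$ is large.

For the other observations, $\langle X_i,h\rangle>R$ forces $\langle Z_i,h\rangle>(R-m)/L$. With probability tending to one, $\sup_h\sum\langle Z_i,h\rangle^2\le2n$. So at most $\kappa n$ indices are involved, where $\kappa=8L^2/R^2$ and $R>2m$ is large. By Gaussian concentration and a union bound, with probability tending to one,
$$\sup_h\sum_{i\in I}\langle Z_i,h\rangle^2\le C\big(p+n\kappa\log(e/\kappa)\big)\quad\text{for all }|I|\le\kappa n.$$
These observations thus contribute at most $C_L(\varepsilon^2+\kappa\log(e/\kappa))$, which proves the claim.

By Lemma 1, we can now choose $K_0$, and then $K_1>K_0$, such that the following hold for large $n$ with probability as close to one as desired:

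- $P_n(g_{t'})_+\le\tau^2/8$ whenever $\|t'\|>K_0$;
- $P_n(g_{t'}-g_t)_+\le\tau^2/8$ whenever $\|t\|\le K_0$ and $\|t'\|>K_1$.

A pair with a center of norm above $K_1$ then has $P_nG_\theta\le\tau^2/4+o_P(1)$. By Step 1, the maximizer is bounded in probability.

*Step 3: consistency.* With $A=A(mu_1,b)$,
$$2M=(A^2-b^2)-(s-A)^2-(\|c\|^2-b^2).$$
The function $A(\mu,b)$ is strictly increasing in $|\mu|$. By (U) and compactness, $M\ge\tau^2/2-o(1)$ forces $b\to0$, $m|u_1|\to m_\infty$, $s\to\tau$ and $\|c\|\to0$. This proves the first two assertions.

Choose $\eta_n\to0$ so slowly that, with probability tending to one, the maximizer lies in
$$\Theta_n=\{\|c\|\le\eta_n,\ |s-\tau|\le\eta_n\}.$$

*Step 4: expansion when $m_\infty=0$.* By (9) and Lemma 3, uniformly on $\Theta_n$,
$$PG_\theta=\Xi_d(c)+k_n+\tfrac12m^2\big(\tau H''(0)u_1^2-1\big)+o(m^2).$$
On the convex set $\{\|c\|\le\eta_n,\ \|d\|\le2\tau\}$, consider
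$$f_\theta=G_\theta-\Omega'(S)|\langle d,Z\rangle|+\tfrac12w(S)\|d\|^2.$$
We have $\chi=\operatorname{sign}\langle d,Z\rangle$ unless $S|\langle u,Z\rangle|\le m+\eta_n$. By (8), the derivatives of $f_\theta$ in $d$ are therefore negligible. Its derivatives in $c$ are dominated, so those in the rescaled variable $c/\sqrt{\eta_n}$ are negligible. As $f_0=0$, Lemma 2 gives $\sup|(P_n-P)f_\theta|=o_P(\varepsilon)$.

Both $(P_n-P)w(S)$ and $(P_n-P)\Omega'(S)$ are $O_P(n^{-1/2})=o_P(\varepsilon)$. Using (7), we obtain, uniformly on $\Theta_n$,
$$P_nG_\theta=\Xi_d(c)+k_n-\tfrac12m^2+\sqrt{2/\pi}\,\tau\sigma\varepsilon\big[W_n(u)+\tfrac12\lambda_nu_1^2\big]+o_P(\varepsilon+m^2).$$
Rotating $(\hat c,\hat d)$ preserves both $\Theta_n$ and $\Xi_d(c)$, and it can take $\hat u$ to any unit vector. The last assertion follows. $\square$

**Proof of Proposition 3.** For standard normals $N,N'$ with correlation $q$,
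$$\xi(q):=\tfrac\pi2\,\mathbb E|NN'|-1=\sqrt{1-q^2}+q\arcsin q-1.$$
Thus $\xi'(q)=\arcsin q$ and $\xi''(q)=(1-q^2)^{-1/2}$. Let $T$ be a centered Gaussian field on the sphere with covariance $\xi(\langle u,u'\rangle)$.

*Step 1: reductions.* Condition on the $S_i$. By Dudley's bound, the terms with $\omega_i>L$ contribute at most $C(n^{-1}\sum\omega_i^21\{\omega_i>L\})^{1/2}$ to $\mathbb E\sup|W_n|$. Since $L$ can be taken large, it suffices to treat deterministic weights bounded by $L$ with $n^{-1}\sum\omega_i^2\to\bar\omega^2$, and to obtain the limit $\bar\omega\Psi(x)$.

For $W_n$ and for $T/\sqrt p$, Dudley's bound shows that the expected oscillation over distances at most $\delta\le1$ is at most $C\delta\sqrt{\log(2/\delta)}$. It therefore suffices to treat a fixed $x<1$. As $W_n$ is even, we may use the slice $u_1=\sqrt x$. The maximum over this slice is a $Cp^{-1/2}$-Lipschitz function of $(Z_1,\dots,Z_n)$, so only its expectation has to be found.

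*Step 2: Gaussian replacement.* We use Lindeberg's method with a smoothed maximum, as in Chatterjee (2005) and Chernozhukov et al. (2014). Take a $\delta$-net of the slice with at most $(3/\delta)^p$ points. The function $z\mapsto(\beta p)^{-1}\log\sum_ue^{\beta pz_u}$ differs from the maximum over the net by at most $\beta^{-1}\log(3/\delta)$.

Replace the summands of $W_n$, one at a time, by $\omega_iT_i/\sqrt{np}$, where the $T_i$ are independent copies of $T$. The Taylor terms of orders one and two have equal expectations.

Consider a summand $V/\sqrt{np}$ of either kind. Let $[\cdot]_t$ denote the average over the net with weights proportional to $e^{\beta pz_u}$, when this summand is multiplied by $t\in[0,1]$. The third derivative in $t$ is $\beta^2\varepsilon/n$ times the third cumulant of $V$ under $[\cdot]_t$. By Jensen's inequality, this cumulant is bounded in absolute value by
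$$8\,[|V|^3]_t\le8\,\big[|V|^3e^{\beta\varepsilon|V|}\big]_0\,\big[e^{\beta\varepsilon|V|}\big]_0.$$
The weights in $[\cdot]_0$ are independent of $V$, and the $V(u)$ are uniformly sub-Gaussian. By the Cauchy–Schwarz inequality, the right side has bounded expectation. The total replacement error is therefore $O(\varepsilon)$ for fixed $\beta$ and $L$.

Let $n\to\infty$, then $\beta\to\infty$, then $\delta\to0$. It remains to show that $p^{-1/2}\,\mathbb E\max_{u_1=\sqrt x}T(u)\to\Psi(x)$.

*Step 3: the ground state formula.* We use Theorem 1 of Chen and Sen (2017) in the following form. Let $\eta$ be a polynomial with nonnegative coefficients and $\eta''(0)>0$. Consider a centered Gaussian field on the unit sphere of $\mathbb R^k$ with covariance $\eta(\langle v,v'\rangle)$. As $k\to\infty$, its expected maximum divided by $\sqrt k$ tends to
$$\frac12\min_\phi\Big\{\eta'(0)\phi(0)+\int_0^1\big(\eta''\phi+1/\phi\big)\Big\},\tag{10}$$
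where $\phi$ ranges over the positive, continuous, concave, non-increasing functions on $[0,1]$. In their notation, $\phi(q)=L-\int_0^q\alpha$. The constant term of $\eta$ does not affect the expected maximum. By rotation invariance, the linear term acts as their external field, with squared strength tending to $\eta'(0)$.

The formula, with an infimum, extends to power series with $\eta'(1)<\infty$. Indeed, let $\eta_j$ be the truncation at degree $j$, and let $\Delta_j=(\eta-\eta_j)'(1)$, which tends to zero. By the Sudakov–Fernique inequality, truncation changes the normalized expected maximum by at most $\sqrt{\Delta_j}$. It changes the expression in braces by at most $\Delta_j\phi(0)$. Finally, $\phi(0)$ is bounded along the minimizers for $\eta_j$, because concavity gives $\int\eta_j''\phi\ge\eta''(0)\phi(0)/2$.

*Step 4: evaluation.* On the slice, $k=p-1$ and $\eta(t)=\xi(x+(1-x)t)$. Substituting $q=x+(1-x)t$ and $\ell(q)=(1-x)\phi(t)$ turns the braces in (10) into
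$$I(\ell)=\xi'(x)\ell(x)+\int_x^1\big(\xi''\ell+1/\ell\big).$$
Write $x=\sin\gamma-\gamma\cos\gamma$ and $q_x=\sin\gamma$, so that $\xi'(q_x)=(q_x-x)\xi''(q_x)$. Following Proposition 2 of Chen and Sen (2017), take
$$\ell_*(q)=\xi''(\max(q,q_x))^{-1/2}.$$
This is the minimum of a constant and $(1-q^2)^{1/4}$, hence it is concave and non-increasing. The inequality $1/\ell\ge2/\ell_*-\ell/\ell_*^2$ gives
$$I(\ell)-2\int_x^1\frac1{\ell_*}\ \ge\ \xi'(x)\ell(x)+\int_x^{q_x}\big(\xi''(q)-\xi''(q_x)\big)\ell(q)\,dq.$$
Since $\xi''$ increases and $\ell(q)\le\ell(x)$, the right side is at least $\ell(x)\big[\xi'(q_x)-(q_x-x)\xi''(q_x)\big]=0$. Equality is approached by adding a small positive constant to $\ell_*$. The required limit is therefore $\int_x^11/\ell_*$, which equals $\Psi(x)$. $\square$

**Proof of Theorem 1.** Choose the sign of $\hat d$ so that $\hat u_1\ge0$, and let $\hat b=\langle\hat u,\hat c\rangle$. Then
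$$\mathrm{ER}_n=\frac12-\frac12\int_{-m\hat u_1}^{m\hat u_1}F'(\hat b+y)\,dy=F(-m\hat u_1)+O(m\hat b^2),\tag{11}$$
because the integral is even in $\hat b$ and $F'''$ is bounded. By passing to subsequences, we may assume that $\lambda_n\to\lambda\in[0,\infty]$.

*Case $\lambda<\infty$.* By (7), $m\to0$. Propositions 2 and 3 show that $\hat u_1^2$ converges in probability to the unique maximizer $\rho(\lambda)^2$ of $\Psi(x)+\lambda x/2$. Also $\hat b\to0$ and $\rho(\lambda)<1$. Both claims now follow from (11).

*Case $\lambda=\infty$.* Now $\delta_n:=\varepsilon/m^2\to0$, and Propositions 2 and 3 give $\hat u_1\to1$. Let $v$ be the projection of $u$ on $e_1^\perp$. We work where $u_1>0$ and $\|c\|,\|v\|,|s-\tau|\le\eta_n$. Here $\eta_n\to0$ so slowly that $\delta_n=o(\eta_n)$ and that the maximizer lies in this region with probability tending to one.

*The population part.* Put $Q=I_p-\tau H''(m_\infty)e_1e_1^t$ and $\kappa_n=\tau mH'(m)\asymp m^2$. By (U), $Q$ is positive definite, uniformly in $n$. We claim that
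$$PG_{(c,su)}-PG_{(0,se_1)}=-\tfrac12\langle c,Qc\rangle-\tfrac12\kappa_n\|v\|^2+o(\|c\|^2+m^2\|v\|^2).\tag{12}$$
The part in $c$ follows from (9) and Lemma 3. What remains is $\Xi_{su}(me_1)-\Xi_{se_1}(me_1)$, and $\Xi_{su}(me_1)=\Xi_{se_1}(mu)$ by reflection.

The function $R(y)=\Xi_{se_1}(y)-sH(y_1)+\|y\|^2/2$ is even and has Hessian $o(1)$. Its gradient at $me_1$ is therefore $o(m)$, and it is parallel to $e_1$ by symmetry. Since $1-u_1\sim\|v\|^2/2$, we get $R(mu)-R(me_1)=o(m^2\|v\|^2)$. Finally, $s(H(mu_1)-H(m))\sim-\kappa_n\|v\|^2/2$. This proves (12).

*The empirical part.* Let $\chi_1=\operatorname{sign}\langle X,e_1\rangle$ and $\psi=w(S)(X-\tau\chi_1e_1)$. Put $\alpha_n=(P_n-P)\psi$, and let $\beta_n$ be the projection of $\tau(P_n-P)(\chi_1\psi)$ on $e_1^\perp$. The vectors $(P_n-P)\psi$ and $(P_n-P)(\chi_1\psi)$ have expected norm $O(\varepsilon)$.

On a ball of radius $O(\eta_n)$ around $(0,\tau e_1)$, we have $\mathbb P(\chi\ne\chi_1)\to0$ uniformly. By (8), the function $G_\theta-\langle c+\chi_1d,\psi\rangle$ has negligible derivatives there. Apply Lemma 2 to it, with one family for each $s$ in a grid of mesh $n^{-2}$. There are at most $n^2\le e^{2p}$ families. By Lemma 1, rounding $s$ to the grid costs $O(\sqrt p/n^2)=o(\varepsilon^2)$ in expectation. Hence
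$$(P_n-P)\big(G_{(c,su)}-G_{(0,se_1)}\big)=\langle c,\alpha_n\rangle+\langle v,\beta_n\rangle+r_n,\tag{13}$$
where, uniformly in $\delta\ge\delta_n$,
$$\mathbb E\sup_{s,\ \|c\|+\|v\|\le\delta}|r_n|=o(\delta\varepsilon).$$
The remainder includes the cost of replacing $s(u-e_1)$ by $\tau v$, two vectors that differ by $O(\eta_n\|v\|)$.

*The maximizer.* The sum of (12) and (13) is nonnegative at the maximizer. By Markov's inequality, the probability that $\|\hat c\|+\|\hat v\|$ lies in $(2^{j-1}\delta_n,2^j\delta_n]$, within our region, is at most $C2^{-j}$. Thus $\|\hat c\|+\|\hat v\|=O_P(\delta_n)$.

Compare the maximizer with $c_*=Q^{-1}\alpha_n$ and $v_*=\beta_n/\kappa_n$, keeping the same $s$. Note that $\varepsilon\delta_n=m^2\delta_n^2$ and $\|c_*\|^2=O_P(\varepsilon^2)=O_P(m^2\delta_n^2)$. Completing the square gives
$$\|\hat c-c_*\|^2+m^2\|\hat v-v_*\|^2=o_P(m^2\delta_n^2).$$
Since $\langle e_1,c_*\rangle=O_P(n^{-1/2})=o_P(\varepsilon)$, it follows that $\hat b=o_P(\delta_n)$.

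Given the $S_i$ and the first coordinates of the observations, $\beta_n$ is a centered normal vector on $e_1^\perp$, with covariance $\tau^2n^{-2}\sum\Omega'(S_i)^2$ times the identity. Therefore $\|\beta_n\|^2=\tau^2\sigma^2\varepsilon^2(1+o_P(1))$. By (7),
$$1-\hat u_1^2=\|\hat v\|^2=\frac{\pi}{2\lambda_n^2}(1+o_P(1)).$$
By (4), this is the first claim. As $\hat b^2=o_P(1-\hat u_1)$, the second follows from (11). $\square$

**Proof of Proposition 4.** The argument is a second moment bound, as in Banks et al. (2018). Condition on the $S_i$. The likelihood ratio of the direction $e$ against $m=0$ is
$$L_e=\prod_i\exp\big(-m^2/(2S_i^2)\big)\cosh\big(m\langle e,X_i\rangle/S_i^2\big).$$
Let $R=\langle e,e'\rangle$. On an event for the $S_i$ whose probability tends to one,
$$\mathbb E_0L_eL_{e'}=\prod_i\cosh(m^2R/S_i^2)\le\exp\big((1+o(1))\,pR^2/2\big).$$
For independent uniform directions, $R$ has density at most $C\sqrt p\,(1-R^2)^{(p-3)/2}$. Since $\log(1-R^2)\le-R^2-R^4/2$, for each $\eta>0$,
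$$\mathbb E_0\iint1\{|R|>\eta\}\,L_eL_{e'}\,de\,de'\to0.$$

Now let $e$ be the true direction and $e'$ a draw from its posterior, and put $L=\int L_e\,de$. The event $L<t$ has probability $\mathbb E_0[L1\{L<t\}]\le t$. Hence $\mathbb P(|\langle e,e'\rangle|>\eta)\le t+o(1)/t$ for every $t>0$.

With $\Sigma=\mathbb E[ee^t\mid\text{data}]$, it follows that $\mathbb E\operatorname{tr}\Sigma^2=\mathbb E\langle e,e'\rangle^2\to0$. Thus $\mathbb E\langle z,e\rangle^2=\mathbb E\,z^t\Sigma z\to0$ for every bounded vector $z$ that depends on the data.

Given a rule with values $\pm1$, let $k(y)$ be its mean at $y+SZ$, for a fresh pair $(S,Z)$. Differentiating the normal density gives $\|\nabla k\|\le\mathbb ES^{-1}$ and $\|\nabla^2k\|\le C\,\mathbb ES^{-2}$. The advantage of the rule over guessing is
$$\tfrac14|k(me)-k(-me)|=\tfrac m2|\langle\nabla k(0),e\rangle|+O(m^2).$$
Since $m\to0$, its expectation is $o(m)$, whereas $1/2-\mathrm{ER}^{\mathrm{BR}}\sim F'(0)m$. $\square$

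**Proof of Proposition 5.** When $a=0$, both $\Omega$ and $\Omega'$ are bounded. Adding points $x_1,\dots,x_k$ adds $n^{-1}\sum_jG_\theta(x_j)$ to the criterion. This term is bounded by $Cpk/n=o(1)$, so Steps 1 to 3 of the proof of Proposition 2 are unchanged. It vanishes at $\theta=0$, and its Lipschitz constant is at most $C\sqrt p\,k/n=o(\varepsilon)$. It is therefore absorbed by the remainders in Step 4 of that proof and in (13). $\square$
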